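\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}

\title{Min-Max Optimization Beyond the Diameter:\\ Domain-Optimal Rates via Covering Numbers and Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

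\begin{document}
\maketitle

\begin{abstract}
The standard guarantee for an $L$-smooth convex/concave min-max problem on a domain of diameter $|\mathcal D|$ is a duality gap $\epsilon$ after $O(L|\mathcal D|^2/\epsilon)$ gradient-calls. We show that $\widetilde O(1+m+Lr^2/\epsilon)$ calls suffice whenever the domain can be covered by $e^m$ balls of radius $r$. This bound contains both the Extra-Gradient and the cutting-plane bound, and on many domains it is polynomially smaller than either. We also prove a lower bound for deterministic methods on arbitrary domains. When both players use the same convex set, we identify the optimal exponent of convergence, whatever that set is, in terms of its sequential fat-shattering dimension.
\end{abstract}

\section{Introduction}
Let $\D_1,\D_2$ be compact convex sets and let $f$ be a smooth convex/concave function on $\D:=\D_1\times\D_2$. We study the problem
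\begin{equation}\label{eq:minmax}
\min_{x\in\D_1}\max_{y\in\D_2}f(x,y).
\end{equation}
A pair $\hat z=(\hat x,\hat y)\in\D$ solves Problem~\ref{eq:minmax} to accuracy $\epsilon$ if
\[
\gap(\hat z):=\max_{(x,y)\in\D}\big[f(\hat x,y)-f(x,\hat y)\big]\le\epsilon .
\]
The domain is known, while $f$ is accessed through its gradient, and the cost of a method is its number of gradient-calls.

Cevher, Piliouras, Sim and Skoulakis \cite{CPSS} approximate the \emph{Proximal Point method} by iterating a contraction map. Their main theorem gives a time-average with error $O(L|\D|^2/T)$ after $T$ steps, each using logarithmically many calls. Here $L$ is the smoothness constant and $|\D|$ is the diameter. The \emph{Extra-Gradient method} achieves the same error with two calls per step \cite{K76,N04}, and this is optimal on high-dimensional Euclidean balls \cite{OX21}. A better rate therefore has to use more about the domain than its diameter.

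Two such improvements are closest to ours. In dimension $d$, cutting-plane methods need $O(d\log(1/\epsilon))$ calls (see \cite{NY83,NOR10}). More recently, Loginov et al.\ \cite{L26} obtained the rate $\widetilde O(L/T^2)$ for Euclidean-Lipschitz monotone operators on the $\ell_1$ ball, together with a lower bound of the same exponent. We ask what the right rate is on an arbitrary convex domain.

\subsubsection*{Our Contributions and Techniques}
We give a method, \emph{Centered Extra-Gradient}, whose guarantee after $O(T)$ calls is $\widetilde O(Lr^2/T)$, where $r$ is the radius at which $e^T$ balls cover $\D$. The method keeps the set of comparators that could still witness a large gap. One Extra-Gradient step from any point $c$ removes from this set an open ball of radius $\sqrt{2\epsilon/L}$ around $c$, so what matters is the choice of $c$.

We write each comparator as a point in the convex hull of a net plus a short remainder. A single log-concave potential treats the first part as a cutting-plane method would, and the second part as a proximal method would. As a result the two costs add rather than multiply.

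For the lower bound we start from a binary tree of separating slabs in the domain. We extract from it, online, a long orthonormal sequence that avoids the queries of the method, and we hide a bilinear chain along this sequence.

\begin{remark}
Localization sets and the final reweighting of the iterates come from level methods and accuracy certificates \cite{LNN95,NOR10}. Potentials based on enlarged bodies are used in contextual search \cite{LLS21}. Ours is a modification of the Wills functional \cite{V96}, whose relation to covering numbers and local Gaussian widths was determined by Mourtada \cite{M23}. Milman and Szarek \cite{MS00} studied how covering numbers control the local width of the convex hull of a net. Lemma~\ref{l:range} is an estimate of this kind, and it uses Maurey's sampling argument.
\end{remark}

\begin{remark}
Chains and resisting oracles are classical \cite{NY83,OX21}, and a skew-symmetric chain also gives the lower bound of \cite{L26}. Our addition is Lemma~\ref{l:orth}, which places such a chain in an arbitrary domain.
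\end{remark}

\subsubsection*{Our Results}
\begin{itemize}
\item In Section~\ref{s:upper} we prove that $\widetilde O(1+m+Lr^2/\epsilon)$ calls suffice if $\D$ has an $r$-net of size $e^m$. A one-point net gives the main theorem of \cite{CPSS} without its logarithm, and a fine net gives the cutting-plane bound.
\item In Section~\ref{s:lower} we prove a lower bound for every pair $\D_1,\D_2$, using bilinear problems.
\item In Section~\ref{s:optimal} we compare the bounds for $\D_1=\D_2=K$. If $K$ is closed under setting coordinates to zero, they agree up to logarithms at every accuracy. For instance, the optimal rate is $T^{-2/p}$ on $\ell_p$ balls with $1\le p\le2$, and $T^{-1-2s}$ on ellipsoids with semi-axes $j^{-s}$. For \emph{every} $K$ we show that, up to logarithms, the rate $T^{-2\beta}$ is achievable if and only if trees of depth $k$ in $K$ have margin $O(k^{-\beta})$.
\end{itemize}
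These results concern gradient-calls. Computing a center needs no access to $f$, but it is much more expensive than a projection, and we make no claim about running time. The lower bounds are for deterministic methods. When $\D_1$ and $\D_2$ differ, our bounds need not match.

\subsubsection*{Further Related Work}
\textbf{Euclidean Rates:} Anchoring gives $O(1/T)$ convergence of the last iterate \cite{YR21,COZ24}. Shugart and Altschuler \cite{SA25} study sharp constants for quadratic problems, and Podlipnova et al.\ \cite{P26} determine the dependence on the blockwise constants in the strongly convex/concave case. These bounds do not use the shape of the domain.

\textbf{Domain-Dependent Rates:} Srebro et al.\ \cite{SST11} characterize the regret exponent of online convex optimization on general domains. Guzm\'an \cite{G15} asked whether a domain smaller than the unit ball of the regularity norm allows faster minimization. Our trees are those of the sequential fat-shattering dimension of Rakhlin et al.\ \cite{RST15}. Lemma~\ref{l:seq} is a version of the realizable online learning bound of Daskalakis and Golowich \cite{DG22}. To our recollection, a bound of this type has also been applied recently to Guzm\'an's question for Lipschitz minimization. We include a proof of that lemma but claim no priority for it.

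\section{Preliminaries}
All sets are finite-dimensional and $\norm{\cdot}$ is the Euclidean norm. We write $[z]_\D$ for the projection onto $\D$, $|K|$ for the diameter of $K$, and $\mathcal B(z,\rho)$ for a closed ball. An \emph{$r$-net} of $K$ is a finite set $\Net\subseteq K$ such that every point of $K$ is within distance $r$ of $\Net$. The letter $C$ denotes absolute constants, and $C_\beta$ constants that depend only on $\beta$. For $z=(x,y)$ let $F(z):=(\nabla_xf(x,y),-\nabla_yf(x,y))$.

\begin{assumption}[Convex/Concave]\label{a:cc}
Each $f(\cdot,y)$ is convex and each $f(x,\cdot)$ is concave.
\end{assumption}
\begin{assumption}[Smoothness]\label{a:smooth}
$\norm{F(z)-F(z')}\le L\norm{z-z'}$ for all $z,z'\in\D$.\footnote{This is the standard condition, and the one used in the proofs of \cite{CPSS}.}
\end{assumption}

Let $z_t=(x_t,y_t)\in\D$ and let $\lambda$ be a probability vector. Assumption~\ref{a:cc} gives $f(x_t,y)-f(x,y_t)\le\ip{F(z_t),z_t-(x,y)}$, so by Jensen's inequality
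\begin{equation}\label{eq:gap}
\gap\Big(\sum_t\lambda_tz_t\Big)\le\max_{u\in\D}\sum_t\lambda_t\ip{F(z_t),z_t-u}.
\end{equation}

\begin{definition}[Trees \cite{RST15}]
A \emph{$\delta$-tree of depth $k$} for a set $K$ assigns a unit vector $a_s$ and a number $\theta_s$ to every string $s\in\{\pm1\}^j$ with $0\le j<k$, and a point $u_\omega\in K$ to every leaf $\omega\in\{\pm1\}^k$, so that
\[
\omega_{j+1}\big(\ip{a_s,u_\omega}-\theta_s\big)\ge\delta\qquad\text{whenever }s=(\omega_1,\dots,\omega_j).
\]
We let $\tau_k(K)$ be the supremum of the margins $\delta\geq 0$ for which such a tree exists.
\end{definition}
\noindent The sequence $\tau_k(K)$ is nonincreasing, and $\tau_1(K)=|K|/2$.

For a compact set $A\subset\R^d$, the Gaussian width and the Wills functional are
\[
\mathsf w(A):=\E_{g\sim N(0,I)}\max_{a\in A}\ip{g,a},\qquad W(A):=(2\pi)^{-d/2}\int e^{-\dist(g,A)^2/2}\,dg .
\]
We use the following known facts.
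\begin{itemize}
\item[(F1)] Integrating a log-concave function over some of its variables gives a log-concave function \cite{P73}.
\item[(F2)] If a real random variable $Y$ has a log-concave density, then $\Pr[Y\ge\E Y]\ge1/e$, and the density is at most $1/\sqrt{\operatorname{Var}Y}$ \cite{LV07}.
\item[(F3)] $\ln W(A)\le\mathsf w(A)$ for every compact convex set $A$ \cite{V96}.
\end{itemize}

\section{Turning Proximal Steps into Cuts}\label{s:method}
This section reduces Problem~\ref{eq:minmax} to a game that involves only the domain. We need just the first iterate of the contraction map of \cite{CPSS}, taken with step-size $1/L$.

\begin{lemma}\label{l:cut}
Let $c\in\D$ and $z=[c-F(c)/L]_\D$. Then $\ip{F(z),z-u}\le\frac L2\norm{c-u}^2$ for all $u\in\D$.
\end{lemma}
\begin{proof}
The projection inequality gives
\[
\ip{F(c),z-u}\le L\ip{c-z,z-u}=\tfrac L2\big(\norm{c-u}^2-\norm{c-z}^2-\norm{z-u}^2\big).
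\]
Assumption~\ref{a:smooth} gives $\ip{F(z)-F(c),z-u}\le\frac L2(\norm{c-z}^2+\norm{z-u}^2)$. Add the two inequalities.
\end{proof}

\begin{definition}[Cutting game]
The game with margin $\delta$ starts from $S_0=\D$. In round $t$ the player picks a \emph{center} $c_t\in S_{t-1}$. The opponent then picks a compact convex set $S_t\subseteq S_{t-1}$ all of whose points are at distance at least $\delta$ from $c_t$. The game ends when $S_t=\emptyset$.
\end{definition}

\begin{algorithm}[H]
\caption{Centered Extra-Gradient}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\epsilon>0$ and a strategy for the cutting game with margin $\delta=\sqrt{2\epsilon/L}$
\State $S_0\gets\D$, $t\gets0$
\While{$S_t\ne\emptyset$}
\State $t\gets t+1$, and let $c_t\in S_{t-1}$ be the center chosen by the strategy
\State $z_t\gets[c_t-F(c_t)/L]_\D$
\State $S_t\gets\{u\in S_{t-1}:\ip{F(z_t),z_t-u}\ge\epsilon\}$
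\EndWhile
\State \textbf{Return} $\hat z=\sum_t\lambda_tz_t$, where $\lambda$ minimizes the right-hand side of \eqref{eq:gap}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:reduction}
If the strategy ends the game within $T$ rounds against every opponent, then Algorithm~\ref{alg} makes at most $2T$ gradient-calls and $\gap(\hat z)\le\epsilon$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:cut}, each $S_t$ is a legal move of the opponent. At termination, $\min_t\ip{F(z_t),z_t-u}<\epsilon$ for all $u\in\D$. The minimax theorem gives a $\lambda$ for which the right-hand side of \eqref{eq:gap} is at most $\epsilon$.
\end{proof}

\section{Time-Average Convergence for Bounded Sets}\label{s:upper}
Our main upper bound replaces the diameter by the radius of any net.

\begin{theorem}\label{t:upper}
Suppose that $\D$ has an $r$-net with at most $e^m$ points, where $0<r\le|\D|$. Set $Q:=Lr^2/\epsilon$ and $J:=\lceil2\log_2(|\D|/r)\rceil$. With the centers \eqref{eq:center} below, Algorithm~\ref{alg} returns $\hat z$ with $\gap(\hat z)\le\epsilon$ after at most
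\[
1+4m+72\,Q+34\,J\sqrt{mQ}
\]
iterations, each making two gradient-calls. In particular, for any $T\ge\max(m,1)$, $O(T)$ calls give
\[
\gap(\hat z)\le\frac{(1+J)^2\,Lr^2}{T}.
\]
\end{theorem}

Taking $r=|\D|$ and $m=0$ gives $O(1+L|\D|^2/\epsilon)$ calls. If $\D\subset\R^d$ and $\epsilon\le L|\D|^2/2$, taking $r=\epsilon/(L|\D|)$ and $m=d\ln(3|\D|/r)$ gives $O(d\log(L|\D|^2/\epsilon))$ calls.

To define the centers, rescale lengths so that the margin is $\delta=6$. Let $\Net$ be the net and let $K_0$ be its convex hull. For a nonempty compact convex set $S\subseteq\D$ and $g\in\R^d$, put
\[
\varphi_S(g):=\min_{a\in K_0,\ u\in S}\Big\{\tfrac12\norm{a-g}^2+\tfrac12\norm{u-a}^2\Big\},\qquad
Z(S):=(2\pi)^{-d/2}\int e^{-\varphi_S(g)}\,dg .
\]
The minimizer $(a(g),u(g))$ is unique and continuous in $g$. The function $\varphi_S$ is convex and grows quadratically. The center of $S$ is
\begin{equation}\label{eq:center}
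c(S):=\E\,u(g)\in S,\qquad\text{where $g$ has density proportional to }e^{-\varphi_S}.
\end{equation}
Theorem~\ref{t:upper} follows from two lemmas. The first shows that $Z$ drops in every round, and the second bounds its range.

\begin{lemma}\label{l:drop}
If $S'\subseteq S$ is nonempty, compact and convex, and $\dist(c(S),S')\ge6$, then $Z(S')\le e^{-1/4}Z(S)$.
\end{lemma}
\begin{proof}
We first show that $X:=u(g)-g$ is concentrated in every direction. For $h\in\R^d$ let
\[
\varphi(g,h):=\min_{a\in K_0,\ u\in S}\Big\{\tfrac12\norm{a-g+h}^2+\tfrac12\norm{u-a+h}^2\Big\},\qquad I(h):=\int e^{-\varphi(g,h)}\,dg .
\]
The function $\varphi$ is jointly convex, so $\ln I$ is finite and concave by (F1). Let $-v$ be a supergradient of $\ln I$ at $0$. Substituting $(a(g),u(g))$ gives $\varphi(g,h)\le\varphi_S(g)+\ip{X,h}+\norm h^2$. Hence
\[
\E\,e^{-\ip{X,h}-\norm h^2}\le\frac{I(h)}{I(0)}\le e^{-\ip{v,h}},\qquad\text{that is,}\qquad\E\,e^{-\ip{X-v,h}}\le e^{\norm h^2}.
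\]
By Jensen's inequality, $-\ip{\E X-v,h}\le\norm h^2$ for all $h$, so $v=\E X$. For a unit vector $b$, Markov's inequality with $h=\frac32b$ now gives
\begin{equation}\label{eq:tail}
\Pr\big[\ip{b,X-\E X}\le-3\big]\le e^{-9/4}.
\end{equation}

Since $S'$ is convex, there is a unit vector $b$ with $\ip{b,u'-c(S)}\le-6$ for all $u'\in S'$. We have
\[
u(g)-c(S)=(g-\E g)+(X-\E X).
\]
By (F1), (F2) and \eqref{eq:tail}, the event $\ip{b,u(g)-c(S)}\ge-3$ has probability at least $e^{-1}-e^{-9/4}$. On this event $\dist(u(g),S')\ge3$.

Write $(a,u)=(a(g),u(g))$. By first-order optimality, the quadratic objective at any $(a',u')\in K_0\times S'$ exceeds $\varphi_S(g)$ by at least
\[
\tfrac12\norm{a'-a}^2+\tfrac12\norm{(u'-u)-(a'-a)}^2\ge\tfrac14\norm{u'-u}^2 .
\]
Thus $\varphi_{S'}\ge\varphi_S+9/4$ on the event, while $\varphi_{S'}\ge\varphi_S$ everywhere. Therefore
\[
Z(S')/Z(S)\le1-(e^{-1}-e^{-9/4})(1-e^{-9/4})<0.77<e^{-1/4}.\qedhere
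\]
\end{proof}

\begin{lemma}\label{l:range}
For every nonempty compact convex set $S\subseteq\D$,
\[
-r^2/2\le\ln Z(S)\le r^2/2+m+2Jr\sqrt m .
\]
\end{lemma}
\begin{proof}
For the lower bound, fix $u\in S$ and $a\in\Net$ with $\norm{u-a}\le r$, and integrate the inequality $\varphi_S(g)\le\frac12\norm{a-g}^2+\frac12r^2$.

For the upper bound, note that $Z(S)\le W(K_0)$. Let $\Net_j$ be the set of averages of $2^j$ net points, with repetitions allowed. Since $\D$ is convex, each point of $\Net_1$ is a net point plus a correction of norm at most $r$. Let $P$ be the convex hull of these corrections. There are at most $e^{2m}$ of them, so $\mathsf w(P)\le2r\sqrt m$. We have $\Net_j\subseteq\Net+jP$ for all $j$, because by induction
\[
\Net_{j+1}=\tfrac12(\Net_j+\Net_j)\subseteq\Net_1+jP\subseteq\Net+(j+1)P .
\]

Given $a\in K_0$, let $a'$ be the average of $2^J$ independent random net points with mean $a$. For every $g$,
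\[
\E\norm{g-a'}^2\le\norm{g-a}^2+2^{-J}|\D|^2\le\norm{g-a}^2+r^2 .
\]
Hence $\dist(g,\Net+JP)^2\le\dist(g,K_0)^2+r^2$. The functional $W$ is translation invariant and subadditive under unions. Together with (F3), this gives
\[
W(K_0)\le e^{r^2/2}\,W(\Net+JP)\le e^{r^2/2+m}\,W(JP)\le e^{r^2/2+m+2Jr\sqrt m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
If $S_t\ne\emptyset$, the two lemmas give $t\le4(m+r^2+2Jr\sqrt m)$. Undoing the rescaling replaces $r$ by $6r/\delta=\sqrt{18Q}$, so $t\le4m+72Q+34J\sqrt{mQ}$. Now apply Lemma~\ref{l:reduction}. For the last claim of the theorem, choose $\epsilon$ so that $Q=T/(1+J)^2$.
\end{proof}

\begin{remark}
If $\D$ is closed but unbounded, one can start from any compact convex set $S_0\subseteq\D$ and use a net of $S_0$. The same proof bounds the gap against all comparators in $S_0$. It also applies to any monotone $L$-Lipschitz operator $F$, with the gap $\max_u\ip{F(u),\hat z-u}$.
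\end{remark}

\section{Lower Bounds for Bounded Sets}\label{s:lower}
We next show that a deep tree in the domain slows down every deterministic method. The method may query anywhere in the ambient space and may also observe function values.

\begin{theorem}\label{t:lower}
Let $T\ge1$, $\delta_1,\delta_2>0$ and $\Lambda:=\max(2,|\D_1|/\delta_1,|\D_2|/\delta_2)$. Suppose that each $\D_i$ has a $\delta_i$-tree of depth at least $25(T+1)\ln((T+1)\Lambda)$. Then for every deterministic method making $T$ gradient-calls there is a function $f$, affine in each variable and satisfying Assumption~\ref{a:smooth}, on which the output $\hat z\in\D$ has
\[
\gap(\hat z)\ge L\delta_1\delta_2/8 .
\]
\end{theorem}

The directions of a tree may be strongly correlated with each other and with the queries. The following lemma removes these correlations at the cost of a logarithmic factor in the depth.

\begin{lemma}\label{l:orth}
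Let $N\ge2$ and $\Lambda\ge\max(2,|K|/\delta)$, and suppose that $K$ has a $\delta$-tree of depth $k\ge25N\ln(N\Lambda)$. Put $\eta:=\delta/(16N\Lambda)$. There is an online procedure with the following properties.
\begin{enumerate}
\item In round $t=1,\dots,N$ it receives a vector $q_t$. It returns a number $\xi_t\ge\delta/2$ and a unit vector $e_t$ orthogonal to $q_1,\dots,q_t,e_1,\dots,e_{t-1}$.
\item At the end there is a point $u\in K$ with $|\ip{e_t,u}-\xi_t|\le\eta$ for all $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
The procedure keeps a node $s$ and a nonempty set $A$ of leaves below $s$. Initially $s$ is the root and $A$ contains all leaves. Moving to a child discards the leaves below the other child. The \emph{density} is the fraction of the leaves below $s$ that belong to $A$.

To \emph{freeze} a unit vector $b$, split the range of $\ip{b,u_\omega}$ over $\omega\in A$ into at most $M:=17N\Lambda^2$ intervals of length $\eta$, and keep the largest class. This divides the density by at most $M$. The procedure maintains an orthonormal basis of the span $E$ of all vectors received or returned, and each basis vector is frozen when it is added. Round $t$ has three steps.

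\emph{Step 1.} If $q_t\notin E$, extend the basis so that $q_t\in E$, and freeze the new vector.

\emph{Step 2.} While one child of $s$ holds more than $3/4$ of $A$, move to that child. Each such move multiplies the density by at least $3/2$.

\emph{Step 3.} Now the parts $A^+,A^-$ below the two children each hold at least $1/4$ of $A$. Write $a_s=a_E+a_\perp$ with $a_E\in E$ and $a_\perp\perp E$. Since $\dim E\le2N$, the value $\ip{a_E,u_\omega}$ varies by at most $\eta\sqrt{2N}\le\delta$ over $A$. The tree property then gives
\[
\ip{a_\perp,u_\omega-u_{\omega'}}\ge\delta\qquad\text{for all }\omega\in A^+,\ \omega'\in A^- .
\]
So $0<\norm{a_\perp}\le1$, and the same inequality holds for $b:=a_\perp/\norm{a_\perp}$. Consequently $\ip{b,u_\omega}\ge\delta/2$ on all of $A^+$, or $\ip{-b,u_\omega}\ge\delta/2$ on all of $A^-$. Move to the corresponding child, which at most halves the density, and let $e_t=\pm b$ accordingly. Add $e_t$ to the basis, freeze it, and set $\xi_t:=\ip{e_t,u_\omega}$ for any remaining leaf $\omega$.

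Steps 1 and 3 divide the density by at most $2M^2$ per round, and the density never exceeds $1$. So the total number of moves is at most $N+N\log_{3/2}(2M^2)=N\log_{3/2}(3M^2)$. Since $N\Lambda\ge4$, we have $3M^2\le(N\Lambda)^9$, and this number is less than $25N\ln(N\Lambda)$. Thus $s$ never becomes a leaf and all rounds can be completed. Any leaf remaining at the end supplies $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Translate the domains so that each contains the origin. Set $N=T+1$ and regard the output as query number $N$. We feed the $x$-parts of the queries to the procedure for $\D_1$, obtaining $(e_t,\xi_t)$, and the $y$-parts to the procedure for $\D_2$, obtaining $(e'_t,\xi'_t)$. Let $p_0=p'_0=1$, $p_i(x)=\ip{e_i,x}/\xi_i$ and $p'_i(y)=\ip{e'_i,y}/\xi'_i$, and define
\[
f(x,y):=\frac{L\delta_1\delta_2}{8}\,G\big(p(x),p'(y)\big),\qquad G(p,p'):=\sum_{i=0}^{N-1}\big(p_ip'_{i+1}-p_{i+1}p'_i\big).
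\]
At query $t$ we have $p_i=p'_i=0$ for all $i\ge t$. So the value and the gradient there involve only the pairs with index at most $t$. These pairs are available when the query is answered, and all answers are consistent with the final $f$.

The bilinear part of $G$ has norm at most $2$, and the linear parts of $p$ and $p'$ have norms at most $2/\delta_1$ and $2/\delta_2$. Hence $F$ is $L$-Lipschitz.

At the output, $p_N(\hat x)=0$, so $G(p(\hat x),\mathbf 1)=p_0-p_N(\hat x)=1$. Lemma~\ref{l:orth} gives $v\in\D_2$ with $|p'_i(v)-1|\le1/(8N\Lambda)$ for all $i$. Since $|p_i(\hat x)|\le2\Lambda$, each of $p'_1,\dots,p'_N$ has a coefficient of absolute value at most $4\Lambda$ in $G(p(\hat x),\cdot)$. Therefore $G(p(\hat x),p'(v))\ge1/2$. Symmetrically, some $u\in\D_1$ has $G(p(u),p'(\hat y))\le-1/2$. Thus $f(\hat x,v)-f(u,\hat y)\ge L\delta_1\delta_2/8$.
\end{proof}

\section{Optimal Convergence Rates}\label{s:optimal}
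In this section $\D_1=\D_2=K\subset\R^n$, with $|K|>0$. Let $\mathcal E_T(K)$ be the infimum, over deterministic methods with $T$ gradient-calls, of the worst-case gap under Assumptions~\ref{a:cc} and~\ref{a:smooth}. Let $\mathcal T_\epsilon(K):=\min\{T\ge1:\mathcal E_T(K)\le\epsilon\}$.

\subsection{Sets Closed under Zeroing Coordinates}
Call $K$ \emph{solid} if setting any coordinates of a point of $K$ to zero gives another point of $K$. Weighted $\ell_p$ balls, packing polytopes and, after a rigid motion, all ellipsoids are solid. Let $\sigma_k$ be the largest norm of a vector obtained from a point of $K$ by deleting its $k$ coordinates of largest magnitude. On solid sets, Theorem~\ref{t:upper} is optimal up to logarithms at every accuracy.

\begin{theorem}\label{t:solid}
Let $K$ be solid and $0<\epsilon\le L|K|^2$. Put
\[
k_\epsilon:=\min\{k\ge1:L\sigma_k^2/k\le\epsilon\},\qquad H:=\ln(2nL|K|^2/\epsilon).
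\]
Then $k_\epsilon/(CH)\le\mathcal T_\epsilon(K)\le CH^{3/2}k_\epsilon$.
\end{theorem}
\begin{proof}
Note that $k_\epsilon\le n$. For the upper bound let $k=k_\epsilon$ and $\rho=\sqrt{k\epsilon/L}\ge\sigma_k$. By the usual volume bound, the $k$-sparse points of $K$ have a $\rho$-net of size at most $n^k(1+2|K|/\rho)^k$. This is a $2\rho$-net of $K$. So Theorem~\ref{t:upper} applies with $r=\min(3\rho,|\D|)$, $m=O(kH)$, $Q\le9k$ and $J=O(H)$.

For the lower bound we may assume $k:=\lfloor(k_\epsilon-1)/72\rfloor\ge1$. Then $\sigma_k^2\ge\sigma_{k_\epsilon-1}^2>72k\epsilon/L$. Take $u\in K$ attaining $\sigma_k$, and put $b=\sigma_k^2/(2k)$. There are disjoint sets of coordinates $I_1,\dots,I_k$ with $\norm{u_{I_j}}^2\ge b$. Indeed, if $k$ coordinates satisfy $u_i^2\ge b$, use singletons. Otherwise all coordinates outside the largest $k$ satisfy $u_i^2<b$, and their squares sum to $2kb$. Grouping them greedily gives $k$ groups with squared norms in $[b,2b)$.

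At level $j$ use the direction $u_{I_j}/\norm{u_{I_j}}$ and the threshold $\norm{u_{I_j}}/2$. At leaf $\omega$ use the point $\sum_{j:\omega_j=1}u_{I_j}\in K$. This is a tree of depth $k$ with margin $\sqrt b/2>3\sqrt{\epsilon/L}$. By Theorem~\ref{t:lower} with $\delta_1=\delta_2=3\sqrt{\epsilon/L}$, the number $T=\mathcal T_\epsilon(K)$ satisfies $25(T+1)\ln((T+1)\Lambda)>k$. Either $T\ge k$, or $T+1\le n$ and the logarithm is $O(H)$. The claim follows in both cases.
\end{proof}

For $1\le k\le n/2$, the unit $\ell_p$ ball with $1\le p\le2$ has $\sigma_k\asymp k^{1/2-1/p}$, and the ellipsoid with semi-axes $j^{-s}$ has $\sigma_k\asymp_s k^{-s}$. In both cases the lower estimate comes from a vector with $2k$ equal entries. Up to logarithms, the complexities are therefore
\[
\min\{n,(L/\epsilon)^{p/2}\}\qquad\text{and}\qquad\min\{n,(L/\epsilon)^{1/(1+2s)}\}.
\]
The case $p=1$ recovers the exponent of \cite{L26}.

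\subsection{General Convex Sets}
On an arbitrary domain, the optimal exponent is determined by the sequence $\tau_k$. None of the constants or logarithms below depends on the dimension.

\begin{theorem}\label{t:general}
Let $K$ be any compact convex set, and let $\beta>0$ and $R\ge|K|$.
\begin{enumerate}
\item If $\tau_k(K)\le Rk^{-\beta}$ for all $k\ge1$, then $\mathcal E_T(K)\le C_\beta LR^2\,T^{-2\beta}\log^{4\max(1,\beta)}(2T)$ for all $T\ge1$.
\item If $\mathcal E_T(K)\le LR^2T^{-2\beta}$ for all $T\ge1$, then $\tau_k(K)\le C_\beta R\,k^{-\beta}\log^\beta(2k)$ for all $k\ge1$.
\end{enumerate}
\end{theorem}

The first item uses one lemma for $\beta\le1$ and another for $\beta>1$. Both are proved in Appendix~\ref{s:appendix}.

\begin{lemma}\label{l:seq}
If $\delta>\frac{C\log(2T)}{T}\sum_{k=1}^T\tau_k(K)$, then some strategy ends the cutting game on $K\times K$ with margin $\delta$ within $T$ rounds.
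\end{lemma}

\begin{lemma}\label{l:entropy}
Let $\beta>1$ and suppose that $\tau_k(K)\le Rk^{-\beta}$ for all $k\geq 1$. Then for every real $j\ge1$, the set $K$ has a $2Rj^{1/2-\beta}$-net of size at most $\exp(C_\beta\,j\log^2(2j))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:general}]
For the first item, Lemma~\ref{l:cut} and \eqref{eq:gap} give $\mathcal E_1(K)\le LR^2$, so we may assume that $T$ is large. If $\beta\le1$, then $\sum_{k\le T}k^{-\beta}\le T^{1-\beta}(1+\ln T)$. So Lemma~\ref{l:seq} applies with $\delta=CRT^{-\beta}\log^2(2T)$, and Lemma~\ref{l:reduction} gives $\mathcal E_{2T}(K)\le L\delta^2/2$.

If $\beta>1$, apply Theorem~\ref{t:upper} to the product of two nets from Lemma~\ref{l:entropy}, with $\epsilon=LR^2j^{-2\beta}$. Then $Q\le8j$ and $J\le C_\beta\log(2j)$, so $C_\beta j\log^2(2j)$ calls suffice. Take $j$ of order $T/\log^2T$.

For the second item, apply Theorem~\ref{t:lower} with $\delta_1=\delta_2=3RT^{-\beta}$. Since $L\delta_1\delta_2/8>\mathcal E_T(K)$ and $\Lambda\le2T^\beta$, we get $\tau_k(K)\le3RT^{-\beta}$ whenever $k\ge25(T+1)\ln(2(T+1)T^\beta)$. For large $k$ take $T$ of order $k/\log k$. For the remaining $k$ use $\tau_k(K)\le R$.
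\end{proof}

Trees can give more than covering numbers do. As an example, we remove the logarithms of the dimension from the rate on $\ell_p$ balls.

\begin{corollary}
Let $K$ be a compact convex subset of the unit $\ell_p$ ball, where $1\le p\le2$. In every dimension, $\mathcal E_T(K)\le CL\,T^{-2/p}\log^8(2T)$.
\end{corollary}
\begin{proof}
By Lemmas~\ref{l:seq} and~\ref{l:reduction}, it suffices to show that $\tau_k(K)\le Ck^{-1/p}\log^2(2k)$. Suppose that $K$ has a $\delta$-tree of depth $k\ge25N\ln(2N^2)$, where $N\geq2$ and $\delta\ge1/N$. Run Lemma~\ref{l:orth} with $\Lambda=2N$ and $q_t=P^+_{t-1}-P^-_{t-1}$, where
\[
P_t^\pm(i):=\prod_{s\le t}\big(1\pm e_s(i)/2\big).
\]
Since $e_t\perp q_t$, the sum $\sum_i(P_t^+(i)+P_t^-(i)-2)$ stays equal to $0$.

Let $V_i=\sum_te_t(i)^2$, so that $V_i\le1$ and $\sum_iV_i=N$. By the AM--GM inequality, $P_N^+(i)+P_N^-(i)-2\ge-V_i/2$ for every $i$. Hence $P_N^\pm(i)\le2+N/2$. Put $Y=\sum_te_t$. The inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ gives $\ln P_N^\pm(i)\ge\pm Y(i)/2-1/4$. Thus $\norm Y_\infty\le C\log N$, while $\norm Y^2=N$. For the point $u$ of Lemma~\ref{l:orth} and the conjugate exponent $p^*\ge2$,
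\[
N\delta/4\le\ip{Y,u}\le\norm Y_{p^*}\le\norm Y^{2/p^*}\norm Y_\infty^{1-2/p^*}\le CN^{1/p^*}\log N .
\]
So $\tau_k(K)\le CN^{-1/p}\log N$. Take $N$ of order $k/\log k$; for bounded $k$ use $\tau_k(K)\le1$.
\end{proof}

\appendix
\section{Omitted Proofs of Section~\ref{s:optimal}}\label{s:appendix}
We start with a form of the sequential covering bound of \cite{RST15}. Let $\mathrm{rk}_\alpha(V)$ be the largest depth of an $\alpha$-tree for $V$, with $\mathrm{rk}_\alpha(\emptyset)=-1$. For bounded $V$ and $\alpha>0$ it is finite, because the leaves of an $\alpha$-tree are $2\alpha$-separated.

\begin{lemma}\label{l:cover}
Let each internal node $s$ of a complete binary tree of depth $T$ carry a vector $b_s$ with $\norm{b_s}\le1$. Put $B:=1+T(2+|K|/(2\alpha))$. There is a family of at most $B^{\mathrm{rk}_\alpha(K)}$ real labelings of the internal nodes such that, for each $u\in K$ and each path, some labeling is within $2\alpha$ of $\ip{b_s,u}$ along the whole path.
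\end{lemma}
\begin{proof}
At node $s$, divide $K$ into slabs according to $\lfloor\ip{b_s,u}/(2\alpha)\rfloor$, and number them consecutively. There are at most $2+|K|/(2\alpha)$ slabs. For nonempty $V\subseteq K$, call a slab \emph{full} if its intersection with $V$ has rank $\mathrm{rk}_\alpha(V)$. Two nonadjacent full slabs would give a deeper $\alpha$-tree for $V$. Hence some \emph{default} value is within $2\alpha$ of $\ip{b_s,u}$ on all full slabs.

A list of at most $\mathrm{rk}_\alpha(K)$ pairs (level, slab number), with distinct levels, defines a labeling as follows. Walk down from the root with $V=K$. At a listed level, output the middle value of the listed slab and intersect $V$ with that slab. At other levels, output the default. If the slab does not exist or $V$ is empty, output $0$. There are at most $B^{\mathrm{rk}_\alpha(K)}$ lists.

Given $u$ and a path, list the slab of $u$ at each level where it is not full. Then $u$ stays in $V$, and each entry lowers the rank of $V$. So the list is short enough, and its labeling has the required accuracy.
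\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:seq}]
Call every nonempty compact convex set $S\subseteq\D$ \emph{$0$-safe}. Call such a set \emph{$(j+1)$-safe} if for every $c\in S$ there is a $j$-safe $S_c\subseteq S$ with $\dist(c,S_c)\ge\delta$. By induction, if $\D$ is not $T$-safe, then the player can end the game within $T$ rounds. So we assume that $\D$ is $T$-safe and bound $\delta$.

Let $S$ be $(j+1)$-safe. For each $c\in S$ there is an affine function $\ell_c$ with unit gradient such that $\ell_c\le0$ on $S_c$ and $\ell_c(c)\ge\delta$. Finitely many of the open sets $\{\ell_c>\delta/2\}$ cover $S$. By the minimax theorem, there is a finitely supported distribution on the pairs $(S_c,\ell_c)$ with
\begin{equation}\label{eq:mix}
\E\,\ell_c(u)\ge\delta/2\qquad\text{for all }u\in S .
\end{equation}

Grow a random binary tree of depth $T$ from the root $\D$, drawing the two children of each node independently from its distribution. At leaf $\omega$, let $u_\omega$ be the point of least norm in its set. Follow a uniformly random path $\omega$. Let $\ell_t$ be the function of the child taken at step $t$, and $\ell'_t$ that of its sibling. Then $\ell_t(u_\omega)\le0$ and $\ell'_t(u_\omega)\le|\D|$. The pairs on the path determine $u_\omega$, and conditioning on them leaves each sibling with the distribution of its parent. By \eqref{eq:mix}, we can therefore fix a tree with
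\begin{equation}\label{eq:ghost}
\E_\omega\sum_{t=1}^T\ell'_t(u_\omega)\ge T\delta/2 .
\end{equation}

Let $N_\alpha$ be the number of steps with $\ell'_t(u_\omega)>8\alpha$. Apply Lemma~\ref{l:cover} to the $x$-part and the $y$-part of the gradient, for each of the two children. This gives at most $B^{4\mathrm{rk}_\alpha(K)}$ predictors, each assigning a value to both children of every internal node. For every $\omega$, one predictor is within $4\alpha$ of all the values $\ell_t(u_\omega)$ and $\ell'_t(u_\omega)$.

Say that a predictor \emph{flags} a child if it assigns it a value above $4\alpha$. The accurate predictor flags no child on the path and at least $N_\alpha$ siblings. For a fixed predictor, a random path meets at least $j$ nodes with a flagged child, and enters no flagged child, with probability at most $2^{-j}$. Therefore
\[
\Pr[N_\alpha\ge j]\le B^{4\mathrm{rk}_\alpha(K)}2^{-j},\qquad\text{and so}\qquad\E N_\alpha\le4\,\mathrm{rk}_\alpha(K)\log_2B+2 .
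\]
For $\alpha\ge|K|/T$ we have $B\le4T^2$. We also have $N_\alpha\le T$ for all $\alpha$, and $N_\alpha=0$ for $\alpha\ge|K|$. Hence \eqref{eq:ghost} gives
\[
\frac{T\delta}{16}\le\int_0^{|K|}\E N_\alpha\,d\alpha\le3|K|+8\log_2(2T)\int_0^\infty\min\{T,\mathrm{rk}_\alpha(K)\}\,d\alpha .
\]
The last integral equals $\sum_{k\le T}\tau_k(K)$, and $|K|=2\tau_1(K)$.
\end{proof}

For Lemma~\ref{l:entropy} we use three results from convex geometry. For a compact convex set $A\subset\R^n$ and $k\le n$, let
\[
v_k(A):=\sup_{\dim E=k}\Big(\frac{\vol_k(P_EA)}{\vol_k(B_2^k)}\Big)^{1/k},
\]
where $P_E$ is the orthogonal projection onto $E$ and $B_2^k$ is the Euclidean unit ball.
\begin{itemize}
\item The Milman--Pisier theorem \cite{MP87} (see also \cite{EM15}): if $A=-A$, then $\mathsf w(A)\le C\sum_{k=1}^nk^{-1/2}\log(1+k)\,v_k(A)$.
\item The Rogers--Shephard inequality: $\vol_k(A-A)\le4^k\vol_k(A)$ for compact convex $A\subset\R^k$.
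\item Sudakov's inequality: a $\rho$-separated subset of $A$ has at most $\exp(C\,\mathsf w(A)^2/\rho^2)$ points.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{l:entropy}]
We first show that a projection of large volume yields a tree. Let $\dim E=k$ and $V=\vol_k(P_EK)>0$. Consider a convex body in $P_EK$ of volume at least $4^{-k}V$. Gaussians maximize entropy for given coordinate variances, so some coordinate of a uniform point of this body has standard deviation $\varsigma\ge V^{1/k}/(4\sqrt{2\pi e})$. By (F1) and (F2), the lower and upper quartiles of this coordinate are at least $\varsigma/2$ apart. The two parts beyond the quartiles are convex, and each has a quarter of the volume.

Starting from $P_EK$, split in this way for $k$ levels, and lift one point of each final part to $K$. This gives $\tau_k(K)\ge V^{1/k}/70$. By Rogers--Shephard and $\vol_k(B_2^k)^{1/k}\asymp k^{-1/2}$,
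\[
v_k(K-K)\le C\sqrt k\,\tau_k(K)\le CRk^{1/2-\beta}.
\]

Put $\rho=2Rj^{1/2-\beta}$ and $A=(K-K)\cap\mathcal B(0,\rho)$. In the Milman--Pisier bound, use $v_k(A)\le\rho$ for $k\le j$ and the last display for $k>j$. Since $\beta>1$,
\[
\mathsf w(A)\le C\rho\sqrt j\,\log(2j)+CR\sum_{k>j}k^{-\beta}\log(1+k)\le C_\beta\,\rho\sqrt j\,\log(2j).
\]
For $u\in K$, the set $K\cap\mathcal B(u,\rho)$ lies in $u+A$. By Sudakov's inequality it has a $\rho/2$-net of size at most $\exp(C_\beta j\log^2(2j))$. So passing from a $\rho$-net of $K$ to a $\rho/2$-net multiplies the size by at most this factor.

Since $|K|=2\tau_1(K)\le2R$, a single point is a net for $j=1$. Each halving of $\rho$ multiplies $j$ by $2^{1/(\beta-1/2)}$. Summing the resulting geometric series proves the claim along this sequence of values of $j$. Rounding $j$ up to the next such value changes only $C_\beta$.
\end{proof}

\end{document}
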